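# Sharp Bounds on the Average Efficiency of Quantile Relative to Distributional Regression in Correctly Specified Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional distribution of a continuous outcome can be estimated by distributional regression (DR), which fits a separate binary regression at each cutoff, or by quantile regression (QR). We give efficiency comparisons that hold in every correctly specified linear model, for any number of regressors and any regressor distribution with finite second moments. No location or location-scale structure is assumed. The criterion is the asymptotic variance of the estimated distribution function, averaged over the regressors. When this variance is integrated over the outcome, ordinary QR is always at least as efficient as DR on the same regressors if and only if the information weight of the link is symmetric and unimodal, as it is for logit and probit. When it is integrated against a measure on quantile levels, we find the exact worst-case efficiency of density-weighted QR relative to DR, in terms of a least concave majorant. This worst case equals one under the Cramér–von Mises and Anderson–Darling criteria for the logit, probit, cauchit and complementary log-log links. For the logit link it equals .863 at the first quartile and .575 at the first decile. Fitting the cutoffs jointly can reverse the ranking, and the sharp Cramér–von Mises constant for the logit link is then 3/5.

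KEYWORDS. Distributional regression, quantile regression, asymptotic relative efficiency, leverage, least concave majorant.

JEL CLASSIFICATION. C14, C21, C25.

## 1 Introduction

Two families of regressions are commonly used to estimate how the distribution of an outcome $Y$ depends on a vector $X$ of $k$ regressors. Distributional regression (DR) models the conditional distribution function $F(y\mid x)$ by a binary regression for each cutoff $y$. It goes back to Foresi and Peracchi (1995), and its limit theory as a process is due to Chernozhukov, Fernández-Val and Melly (2013). Quantile regression (QR), due to Koenker and Bassett (1978), models the conditional quantile function $Q(p\mid x)$ for each level $p$. Either fit can be inverted, so the two estimate the same object.

The work closest to ours is Koenker, Leorato and Peracchi (2013), henceforth KLP. They derive the asymptotic relative efficiency of the two approaches in linear location and location-scale models, and evaluate it for particular regressor distributions. Neither approach wins at every $(p,x)$. In their examples QR tends to do better away from the tails, but its lead can disappear under heteroskedasticity. Leorato and Peracchi (2015) extend the comparison to monotonized estimators and to several forms of misspecification. Chernozhukov, Fernández-Val and Melly (2013) note that the two models coincide when the regressors are saturated. Kato and Sasaki (2026) separate them by the rate at which one particular functional, the unconditional quantile partial effect, can be estimated.

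What has been missing, as far as we know, is a bound on relative efficiency that holds whatever the distribution of the data, like those of Hodges and Lehmann (1956) and Chernoff and Savage (1958) for rank tests. The examples of KLP rule out a pointwise ranking. We show that sharp universal bounds exist once the variance is averaged over the regressors.

Our first result concerns the variance integrated over $y$. A single benchmark separates the two approaches:

$$\text{QR}\ \le\ \mathrm E\Big[X^\top(\mathrm E\,XX^\top)^{-1}X\int F(y\mid X)\{1-F(y\mid X)\}\,dy\Big]\ \le\ \text{DR}.$$

The left inequality holds throughout the linear QR model. The right one holds throughout the linear DR model if the information weight of the link is symmetric and unimodal.

Our second result concerns the variance integrated over quantile levels. For a general link and a general weighting of the levels, we compute the infimum of the variance per regressor over all linear DR models. For example, the Cramér–von Mises variance of logit DR is never below $k/6$, while that of density-weighted QR always equals $k/6$. We also identify the models in which equality holds.

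Section 2 sets out the models and the variances. Sections 3 and 4 contain the two main results. Section 5 applies them to the heteroskedastic model of KLP, Section 6 treats DR estimators that pool several cutoffs, and Section 7 concludes. Proofs are collected in Appendix A.

## 2 The linear models

The vector $X$ may contain a constant and any transformations of underlying covariates. Given a link distribution function $G$ with density $g$, put

$$v(p)=p(1-p),\qquad J(p)=g(G^{-1}(p)),\qquad w(p)=\frac{J(p)^2}{v(p)}.$$

We call $w$ the information weight. Three conditions are maintained throughout.

1. $\mathrm E\|X\|^2<\infty$ and $P=\mathrm E\,XX^\top$ is nonsingular.
2. There is an open interval $\mathcal Y$ such that every $F(\cdot\mid x)$ is a continuous increasing bijection from $\mathcal Y$ to $(0,1)$.
3. The density $g$ is continuous and positive on $\mathbb R$, and $w(p)\to0$ as $p\to0$ or $1$. We set $w=J=0$ at both endpoints.

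The two specifications are as follows.

**(D)** $F(y\mid x)=G(x^\top\gamma(y))$ for all $y\in\mathcal Y$.

**(Q)** $Q(p\mid x)=x^\top\beta(p)$ for all $p\in(0,1)$. The conditional density $f(y\mid x)$ is positive and continuous on $\mathcal Y$, and $f_p(x)=f(Q(p\mid x)\mid x)$ is bounded in $x$ for each $p$.

For a bounded positive function $a$, define

$$P_a=\mathrm E[a(X)XX^\top],\qquad h_a(x)=a(x)\,x^\top P_a^{-1}x.$$

Thus $h_a$ is the leverage in a regression with weights $a$, and $\mathrm E\,h_a(X)=k$. We write $h$ for the unweighted leverage $h_1$.

Let $w_y(x)=w(F(y\mid x))$. Under (D), the binary regression at cutoff $y$ has information matrix $A(y)=P_{w_y}$. With $p=F(y\mid x)$, its maximum likelihood estimator of $F(y\mid x)$ has asymptotic variance

$$V_D(y\mid x)=J(p)^2\,x^\top A(y)^{-1}x=v(p)\,h_{w_y}(x).\tag{1}$$

Under (Q), inverting ordinary QR, or QR with the efficient weights $f_p(X_i)$, gives estimators of $F(y\mid x)$ with asymptotic variances

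$$V_Q(y\mid x)=v(p)f_p(x)^2\,x^\top P_{f_p}^{-1}PP_{f_p}^{-1}x,\qquad V_W(y\mid x)=v(p)\,h_{f_p^2}(x).\tag{2}$$

These formulas are standard; see KLP (Section 4) and Koenker (2005, Chapter 5) for the limit theorems and their regularity conditions. Newey and Powell (1990) and Koenker and Zhao (1994) give conditions under which estimated weights attain $V_W$. Our theorems are statements about the functions (1) and (2), and need only the conditions listed here.

The cases of equality have a common description. We call the model *stratified* if the space of linear functions of $X$ has a basis each of whose elements vanishes, almost surely, outside a set on which $F(\cdot\mid x)$ does not vary with $x$. Independence of $Y$ and $X$ is one example, and a saturated design is another. If $X$ contains a constant, a stratified model has at most $k$ distinct conditional distributions.

## 3 Integrating over the outcome

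Define

$$M_D=\mathrm E\int_{\mathcal Y}V_D(y\mid X)\,dy,$$

and define $M_Q$ and $M_W$ in the same way. This criterion corresponds to integrated squared error, which is the excess loss under the continuous ranked probability score (Gneiting and Raftery 2007). Our benchmark is

$$B=\mathrm E\Big[h(X)\int_{\mathcal Y}v(F(y\mid X))\,dy\Big].$$

It involves neither the link nor either specification.

Both comparisons with $B$ rest on one identity. It integrates the derivative of a leverage with respect to the case weights, a calculation familiar from regression diagnostics (Belsley, Kuh and Welsch 1980). Here and below, $X'$ is an independent copy of $X$.

**Lemma 1** *Let $a$ be bounded and positive, let $\mathrm E[|b(X)|\,\|X\|^2]<\infty$, and put $K_t(x,x')=x^\top P_{1-t+ta}^{-1}x'$. Then*

$$\mathrm E[h_a(X)b(X)]-\mathrm E[h(X)b(X)]=\frac12\int_0^1\mathrm E\big[K_t(X,X')^2\{a(X)-a(X')\}\{b(X)-b(X')\}\big]\,dt.$$

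### 3.1 DR approach

Call $w$ *bell-shaped* if it is symmetric about $1/2$ and nondecreasing on $(0,1/2]$, and *strictly bell-shaped* if the increase is strict. KLP use this condition in their example with a binary regressor. The logit, probit and cauchit links have strictly bell-shaped weights, and the complementary log-log weight is not bell-shaped (see the proof of Theorem 6).

**Theorem 1** *Suppose that (D) holds and $w$ is bell-shaped. Then*

$$\mathrm E\,V_D(y\mid X)\ge\mathrm E[h(X)v(F(y\mid X))]$$

*for every $y\in\mathcal Y$, and hence $M_D\ge B$. If $w$ is strictly bell-shaped and $B<\infty$, then $M_D=B$ if and only if the model is stratified.*

### 3.2 QR approach

**Theorem 2** *If (Q) holds, then $M_W\le M_Q\le B$.*

Lemma 1 explains why the inequalities point in opposite directions. A binary regression moves leverage towards observations with $F(y\mid x)$ near $1/2$, where the Bernoulli variance is largest. A quantile regression moves it towards observations with high density, where a given range of levels covers the shortest range of outcomes.

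### 3.3 Relative efficiency

The condition on the link cannot be weakened.

**Theorem 3** *The inequality $M_Q\le M_D$ holds for every $k$ and every distribution satisfying (D) and (Q) if and only if $w$ is bell-shaped. If $w$ is strictly bell-shaped and $B<\infty$, the inequality is strict unless the model is stratified.*

## 4 Integrating over quantile levels

Let $\Lambda$ be a nonzero measure on $(0,1)$ such that $c_0(\Lambda)=\int v\,d\Lambda<\infty$. Define

$$R_D(\Lambda)=\int\mathrm E\big[V_D(Q(p\mid X)\mid X)\big]\,\Lambda(dp),$$

and likewise $R_Q$ and $R_W$. Lebesgue measure gives the Cramér–von Mises criterion, and $\Lambda(dp)=dp/v(p)$ gives the Anderson–Darling criterion. By the delta method, a point mass at $p$ gives the average asymptotic variance of the conditional coverage of the estimated $p$th quantile.

### 4.1 DR approach

By (1),

$$R_D(\Lambda)=\int\rho J^2\,d\Lambda,\qquad \rho(p)=\mathrm E\big[X^\top A(Q(p\mid X))^{-1}X\big].$$

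Different values of $X$ reach level $p$ at different cutoffs. So $\rho(p)$ mixes the information matrices of many binary regressions, and Lemma 1 does not apply. The following lemma links those regressions using only the monotonicity of $F(y\mid x)$ in $y$.

**Lemma 2** *Let $\omega\ge w$ be a monotone right-continuous function on $(0,1)$ with finite positive limits $\omega_0$ at $0$ and $\omega_1$ at $1$. Then*

$$\int_{(0,1)}\rho\,|d\omega|\ \ge\ k\,\big|\ln(\omega_1/\omega_0)\big|.$$

The proof bounds $A(y)$ by a monotone matrix function and then telescopes a log-determinant. The telescoping device is borrowed from the theory of sequential least squares (Lai and Wei 1982).

To combine these inequalities, put

$$\Omega(p)=\int_{(0,p]}J^2\,d\Lambda,\qquad \bar z=\Omega(1)<\infty.$$

Let $\bar w$ be the smallest concave function on $[0,\bar z]$ such that $\bar w(\Omega(p))\ge w(p)$ for all $p\in[0,1]$, and define

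$$c(\Lambda)=\int_0^{\bar z}\frac{dz}{\bar w(z)}.\tag{3}$$

This constant depends only on the link and on $\Lambda$.

**Theorem 4** *We have $0<c(\Lambda)\le c_0(\Lambda)$, and every distribution satisfying (D) has $R_D(\Lambda)\ge k\,c(\Lambda)$.*

### 4.2 QR approach

Leverages average to $k$, so (2) gives

$$R_W(\Lambda)=k\,c_0(\Lambda)\tag{4}$$

for every distribution satisfying (Q).

The cost of omitting the weights is bounded by the matrix Kantorovich inequality (Marshall and Olkin 1990). Normalize $P=I$ and suppose that $\alpha_p\le f_p\le\kappa\alpha_p$ for all $p$. Then

$$P_{f_p^2}\preceq(1+\kappa)\alpha_pP_{f_p}-\kappa\alpha_p^2I\preceq\frac{(1+\kappa)^2}{4\kappa}P_{f_p}^2,$$

so $R_Q\le R_W(1+\kappa)^2/(4\kappa)$. The factor is $1$ in a location model and $9/8$ when densities differ by at most a factor of two.

### 4.3 Relative efficiency

The constant (3) is best possible, even among distributions for which both specifications are correct with the same regressors.

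**Theorem 5** *For every link and every $\Lambda$ as above,*

$$\inf\frac{R_D(\Lambda)}{R_W(\Lambda)}=\frac{c(\Lambda)}{c_0(\Lambda)},\qquad\sup\frac{R_D(\Lambda)}{R_W(\Lambda)}=\infty,$$

*where both extremes are taken over all $k$ and all distributions satisfying (D) and (Q).*

Theorem 4 and (4) also apply when the two specifications need different regressors in order to be correct. The lower bound is then multiplied by the ratio $k_D/k_Q$ of their dimensions.

The next theorem says when the worst case equals one.

**Theorem 6** *Suppose that $w$ is continuously differentiable on $(0,1)$ and $\Lambda$ has a positive continuous density $\lambda$. Put $S=w'/(J^2\lambda)$.*

*(i) $c(\Lambda)=c_0(\Lambda)$ if and only if $S$ is nonincreasing.*

*(ii) If $S$ is strictly decreasing and (D) holds, then $R_D(\Lambda)\ge k\,c_0(\Lambda)$, with equality if and only if the model is stratified.*

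*(iii) For the logit, probit, cauchit and complementary log-log links, $S$ is strictly decreasing whenever $\lambda=v^{\nu-1}$ with $0\le\nu\le1$.*

For these four links, therefore,

$$R_D\ge k/6=R_W\quad\text{(Cramér–von Mises)},\qquad R_D\ge k=R_W\quad\text{(Anderson–Darling)}.$$

At a single level DR can be the more efficient approach. Let $w$ be unimodal and let $\Lambda$ be a point mass at $p$. Then $\Omega$ takes only two values, and $\bar w$ is linear with end values $w(p)$ and $\max w$. Theorem 5 becomes

$$\inf\frac{R_D}{R_W}=\frac{t\ln(1/t)}{1-t},\qquad t=\frac{w(p)}{\max w},\tag{5}$$

with the value $1$ at $t=1$. For the logit link, $t=4p(1-p)$. Table 1 in Section 6 gives some values.

## 5 The linear location-scale model

KLP also study the model

$$Y=X^\top\beta+(X^\top\eta)U.\tag{6}$$

Here the first components of $X$ and $\eta$ equal one, $X^\top\eta$ is bounded below by a positive constant, and $U$ is independent of $X$ with distribution function $G$. Their DR estimator fits $G(x^\top\gamma/x^\top\eta)$ by maximum likelihood at each cutoff, estimating both $\gamma$ and the free components of $\eta$. Assume, as they do, that its information matrix is nonsingular. Write $V_H$ for its asymptotic variance and $M_H$, $R_H$ for the two criteria.

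**Corollary 1** *In model (6), with $\gamma$ unrestricted, $R_H(\Lambda)/R_W(\Lambda)\ge c(\Lambda)/c_0(\Lambda)$. If $w$ is bell-shaped, then also $M_H\ge M_W$.*

Thus, for the logit or probit link, no amount of linear heteroskedasticity puts this estimator ahead of weighted QR under the integrated, Cramér–von Mises or Anderson–Darling criteria. The reversals that KLP report are consistent with this. They occur at particular values of $x$, involve unweighted QR, and use a DR fit that excludes the scale regressor from the numerator.

## 6 Pooling across cutoffs

So far each cutoff has been fitted separately, as is usual. Now fix a finite grid $\mathcal G\subset\mathcal Y$. To estimate $F(y\mid x)$, order the points of $\mathcal G\cup\{y\}$ as $y_1<\dots<y_r$, and maximize the multinomial likelihood of the interval containing $Y$ over $\gamma(y_1),\dots,\gamma(y_r)$.

Put $p_l=F(y_l\mid X)$, $p_0=0$ and $p_{r+1}=1$. The information in the direction $\delta=(\delta_1,\dots,\delta_r)$ is

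$$\mathcal H(\delta)=\mathrm E\sum_{l=1}^{r+1}\frac{\{J(p_l)X^\top\delta_l-J(p_{l-1})X^\top\delta_{l-1}\}^2}{p_l-p_{l-1}},\tag{7}$$

where $\delta_0=\delta_{r+1}=0$. For $y=y_l$, the corresponding asymptotic variance is

$$V_{\mathcal G}(y\mid x)=J(F(y\mid x))^2\sup_{\delta\ne0}\frac{(x^\top\delta_l)^2}{\mathcal H(\delta)}.$$

Let $R_{\mathcal G}(\Lambda)$ be the resulting criterion.

**Theorem 7** *Suppose that $J$ is absolutely continuous with $\mathcal I=\int_0^1J'(p)^2\,dp<\infty$. Under (D), $R_{\mathcal G}(\Lambda)\ge k\bar z/\mathcal I$ for every grid. Moreover,*

$$\inf\frac{R_{\mathcal G}(\Lambda)}{R_W(\Lambda)}=\frac{\bar z}{\mathcal I\,c_0(\Lambda)},$$

*where the infimum is over all grids, all $k$ and all distributions satisfying (D) and (Q).*

For the standard logit link, $J=w=v$ and $\mathcal I=1/3$.

| Criterion | Separate fits | Pooled fits |
|---|---|---|
| Cramér–von Mises | 1 | .600 |
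| Anderson–Darling | 1 | .500 |
| $p=.50$ | 1 | .750 |
| $p=.25$ | .863 | .563 |
| $p=.10$ | .575 | .270 |
| $p=.05$ | .390 | .143 |

Table 1: Worst-case efficiency of weighted QR relative to logit DR, from Theorems 5–7, rounded to three decimals.

## 7 Conclusions

Although QR and DR cannot be ranked point by point, they can be ranked on average, and the ranking does not rely on a location model. Under correct specification with the same regressors, separately fitted logit or probit DR never has a smaller integrated variance than ordinary QR. Nor does it have a smaller Cramér–von Mises or Anderson–Darling variance than weighted QR. When these criteria are finite, ties occur only in stratified models. DR can gain at a single noncentral level or by pooling cutoffs, and (5) and Theorem 7 give the largest possible gains over weighted QR.

These results concern first-order variances for a continuous outcome. They do not address the bias of a misspecified model, or QR estimators that pool several levels. The constants below one are sharp over all dimensions, and we have not determined the best constants for a given $k$.

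## A Proofs

### Preliminaries

**Lemma 3** *(a) In a stratified model, each variance in (1) and (2) that is defined equals $v(F(y\mid x))h(x)$, for all $y$ and almost all $x$.*

*(b) Suppose that for each $y$ in a dense subset of $\mathcal Y$ there is a bounded positive $a$ such that $X^\top P_a^{-1}X'=0$ almost surely on the event $v(F(y\mid X))\ne v(F(y\mid X'))$. Then the model is stratified.*

*Proof.* (a) The variances are unchanged by nonsingular linear transformations of $X$, so we may use the basis in the definition as regressors. Elements attached to different conditional distributions have disjoint supports. Orthonormalizing those attached to the same distribution gives $P=I$. If $a$ depends on $x$ only through $F(\cdot\mid x)$, then $P_a$ is diagonal and $a(x)P_a^{-1}x=x$. Substitute this in (1) and (2).

(b) Let $\mathcal L\subset L^2$ be the space of linear functions of $X$. Fix $y$ in the dense set and put $b(x)=v(F(y\mid x))$. Every $\ell\in\mathcal L$ satisfies $\ell(x)=\mathrm E[x^\top P_a^{-1}X'a(X')\ell(X')]$. By hypothesis, for almost all $x$,

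$$b(x)\ell(x)=\mathrm E\big[x^\top P_a^{-1}X'\,a(X')b(X')\ell(X')\big].$$

The right side is linear in $x$, so multiplication by $b$ maps $\mathcal L$ into itself.

As $y$ runs over a countable dense set, these maps are commuting symmetric operators. They therefore have a common basis of eigenfunctions. Outside a null set, the function $y\mapsto v(F(y\mid x))$ is the same for all $x$ at which a given eigenfunction is nonzero. This function determines $F(\cdot\mid x)$, because it determines $|F(\cdot\mid x)-1/2|$ and $F(\cdot\mid x)$ is continuous and strictly increasing. ∎

**Cell designs.** Our extremal examples have the following form. There are $N$ equally likely cells. In cell $j$, the outcome has distribution function $F_j$, with a positive continuous density on $\mathcal Y$. The regressors are the $N$ cell indicators and $L$ symmetric random signs, independent of each other and of the cell and outcome. Both (D) and (Q) hold, with $k=N+L$ and zero coefficients on the signs.

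If $a=a_j$ in cell $j$ and $\bar a=N^{-1}\sum_ja_j$, then $P_a=\mathrm{diag}(a_1/N,\dots,a_N/N,\bar aI_L)$. Hence

$$h_a=N+L\,a_j/\bar a\quad\text{in cell }j.\tag{8}$$

### Proof of Lemma 1

Put $a_t=1-t+ta$ and $\psi(t)=\mathrm E[a_t(X)b(X)K_t(X,X)]$. The left side of the identity is $\psi(1)-\psi(0)$. We have

$$K_t(x,x)=\mathrm E[a_t(X')K_t(x,X')^2],\qquad\partial_tK_t(x,x)=-\mathrm E[\{a(X')-1\}K_t(x,X')^2].$$

Also $\{a(x)-1\}a_t(x')-\{a(x')-1\}a_t(x)=a(x)-a(x')$. Therefore

$$\psi'(t)=\mathrm E\big[K_t(X,X')^2\,b(X)\{a(X)-a(X')\}\big].$$

These steps are justified because $K_t(x,x')^2\le C\|x\|^2\|x'\|^2$ uniformly in $t\in[0,1]$. Symmetrize in $X$ and $X'$, and integrate over $t$. ∎

### Proof of Theorem 1

Apply Lemma 1 with $a=w_y$ and $b=v(F(y\mid\cdot))$. By (1), $\mathrm E[h_ab]=\mathrm E\,V_D(y\mid X)$. A bell-shaped $w$ is a nondecreasing function of $v$, so the integrand in the lemma is nonnegative. This proves both inequalities.

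Suppose that $w$ is strictly bell-shaped and $M_D=B<\infty$. For almost every $y$ there is then a $t$ at which the expectation in Lemma 1 vanishes. Thus $K_t(X,X')=0$ almost surely on the event $b(X)\ne b(X')$, and Lemma 3(b) applies. The converse follows from Lemma 3(a). ∎

### Proof of Theorem 2

The matrix Cauchy–Schwarz inequality $P_{f_p^2}\succeq P_{f_p}P^{-1}P_{f_p}$ gives $V_W\le V_Q$. Substituting $y=Q(p\mid x)$, with $dy=dp/f_p(x)$, gives

$$M_Q=\int_0^1v(p)\,\mathrm{tr}(P_{f_p}^{-1}P)\,dp=\int_0^1v(p)\,\mathrm E\frac{h_{f_p}(X)}{f_p(X)}\,dp,\qquad B=\int_0^1v(p)\,\mathrm E\frac{h(X)}{f_p(X)}\,dp.$$

It suffices to compare the integrands at those $p$ where the second is finite. There Lemma 1 applies with $a=f_p$ and $b=1/f_p$, and its right side is nonpositive. ∎

### Proof of Theorem 3

Sufficiency and strictness follow from Theorems 1 and 2. For necessity, define

$$\Psi(s,t)=\frac{\{w(s)-w(t)\}\{v(s)-v(t)\}}{2\{w(s)+w(t)\}},$$

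with $\Psi=0$ where the denominator vanishes. Then $|\Psi(s,t)|\le|v(s)-v(t)|/2\le|s-t|/2$, and $\Psi$ is continuous on $[0,1]^2$. If $\Psi\ge0$ everywhere, then $v(s)<v(t)$ implies $w(s)\le w(t)$, and by continuity $w$ is bell-shaped. So if $w$ is not bell-shaped, there are $0<p<q<1$ with $\Psi(p,q)<0$.

Take a cell design with $N=2$, $L=1$, $\mathcal Y=\mathbb R$ and $F_2(y)=F_1(y+1)$, where $F_1$ has a finite mean. Then $B<\infty$. Since $f_p$ does not depend on $x$, we have $M_Q=B$. By (8),

$$M_D-M_Q=\int\Psi(F_1(y),F_1(y+1))\,dy.\tag{9}$$

First evaluate this integral at the distribution function equal to $\max(p+\epsilon y,0)$ for $y<0$ and to $\min(q+\epsilon y,1)$ for $y\ge0$. As $\epsilon\to0$, the interval $(-1,0)$ contributes $\Psi(p,q)+o(1)$.

Elsewhere the two arguments of $\Psi$ differ by at most $\epsilon$. After the substitution $u=\epsilon y$, the integrand $\Psi/\epsilon$ is bounded by $1/2$ and supported in a fixed bounded set. It tends to zero almost everywhere, because $w$ is continuous and positive on $(0,1)$. Hence the integral is negative for some $\epsilon>0$.

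Now let $F_1$ be the convolution of this distribution with a centered normal distribution of small variance. By dominated convergence the integral stays negative. This $F_1$ defines a cell design with $M_D<M_Q$. ∎

### Proof of Lemma 2

Put $C(y)=\mathrm E[\omega(F(y\mid X))XX^\top]$. This function is right-continuous and monotone in the positive semidefinite order. Its limits at the two ends of $\mathcal Y$ are $\omega_0P$ and $\omega_1P$. Since $\omega\ge w$ and $A$ is continuous,

$$A(y)\preceq C(y),\qquad A(y)\preceq C(y-).\tag{10}$$

The conditions $F(y\mid x)<p\le F(y'\mid x)$ and $y<Q(p\mid x)\le y'$ are equivalent, so

$$C(y')-C(y)=\mathrm E\Big[XX^\top\int1\{y<Q(p\mid X)\le y'\}\,d\omega(p)\Big].$$

Suppose that $\omega$ is nondecreasing. The last display and (10) give

$$\int\rho\,d\omega=\int\mathrm{tr}\{A(y)^{-1}dC(y)\}\ \ge\ \int\mathrm{tr}\{C(y-)^{-1}dC(y)\}.\tag{11}$$

For $y_0<\dots<y_n$ in $\mathcal Y$, concavity of $\ln\det$ yields

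$$\sum_{i=1}^n\mathrm{tr}\big[C(y_{i-1})^{-1}\{C(y_i)-C(y_{i-1})\}\big]\ \ge\ \ln\det C(y_n)-\ln\det C(y_0).$$

Let the mesh tend to zero while $y_0$ and $y_n$ tend to the ends of $\mathcal Y$. By bounded convergence, the left side tends to the last integral in (11). The right side tends to $k\ln(\omega_1/\omega_0)$.

If $\omega$ is nonincreasing, replace $dC$ by $-dC$ and $C(y-)$ by $C(y)$. Use the sums of $\mathrm{tr}[C(y_i)^{-1}\{C(y_{i-1})-C(y_i)\}]$, which converge by right-continuity and are at least $\ln\det C(y_0)-\ln\det C(y_n)$. ∎

### Proof of Theorem 4

For $0<z<\bar z$, let $p(z)=\inf\{p:\Omega(p)\ge z\}$. Then $p(z)\le p$ if and only if $z\le\Omega(p)$. So $p(\cdot)$ carries Lebesgue measure to $J^2d\Lambda$, and

$$R_D(\Lambda)=\int_0^{\bar z}\rho(p(z))\,dz,\qquad c_0(\Lambda)=\int_0^{\bar z}\frac{dz}{w(p(z))}.\tag{12}$$

If $q<p(z)$, then $\Omega(q)<z\le\Omega(p(z))$, and concavity gives $\bar w(z)\ge\min\{w(q),w(p(z))\}$. Letting $q\uparrow p(z)$ shows that

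$$w(p(z))\le\bar w(z)\le\max w.\tag{13}$$

Hence $0<c\le c_0$.

Let $\varphi\ge\bar w$ be a positive, concave, piecewise linear function on $[0,\bar z]$ with no flat piece, and let $z^*$ be its maximizer. For $0\le\theta<z^*$, set

$$\omega(p)=\varphi\big(\min\{\max(\Omega(p),\theta),z^*\}\big).$$

This function is nondecreasing and right-continuous, with limits $\varphi(\theta)$ and $\varphi(z^*)$. The truncation moves the argument towards $z^*$, so $\omega(p)\ge\varphi(\Omega(p))\ge w(p)$. The measure $d\omega$ is the image under $p(\cdot)$ of $\varphi'(z)1\{\theta<z<z^*\}\,dz$. Lemma 2 therefore gives

$$\int_\theta^{z^*}\rho(p(z))\varphi'(z)\,dz\ \ge\ k\ln\frac{\varphi(z^*)}{\varphi(\theta)}=\int_\theta^{z^*}\frac{k}{\varphi(z)}\,\varphi'(z)\,dz.\tag{14}$$

By concavity, $1/\varphi'$ is a positive nondecreasing step function on $(0,z^*)$. It is thus, almost everywhere, a finite nonnegative combination of indicators of intervals $(\theta,z^*)$. The same combination of the inequalities (14) gives

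$$\int_0^{z^*}\rho(p(z))\,dz\ge k\int_0^{z^*}\frac{dz}{\varphi(z)}.$$

For $z^*<\theta\le\bar z$, truncate $\Omega(p)$ to $[z^*,\theta]$ instead. The resulting $\omega\ge w$ is nonincreasing, and Lemma 2 gives the analogue of (14) on $(z^*,\theta)$ with $|\varphi'|$ in place of $\varphi'$. Since $1/|\varphi'|$ is nonincreasing on $(z^*,\bar z)$, the last display also holds on that interval. Adding the two parts,

$$R_D(\Lambda)\ge k\int_0^{\bar z}\frac{dz}{\varphi(z)}.$$

Finally, some sequence of such functions $\varphi$ converges to $\bar w$ on $(0,\bar z)$. To obtain one, take minima of finitely many supporting lines of $\bar w$, each raised slightly and, if horizontal, tilted slightly. Fatou's lemma completes the proof. ∎

### Proof of Theorem 5

Theorem 4 and (4) show that the infimum is at least $c/c_0$. For the reverse inequality, consider a cell design with $\mathcal Y=(0,1)$, and put $Z(y)=N^{-1}\sum_jw(F_j(y))$. By (8),

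$$R_D(\Lambda)=Nc_0+LT,\qquad T=\frac1N\sum_{j=1}^N\int\frac{J(p)^2}{Z(F_j^{-1}(p))}\,\Lambda(dp).\tag{15}$$

As $L\to\infty$, $R_D/R_W\to T/c_0$. So it suffices to make $T$ smaller than $c+3\epsilon$, for any given $\epsilon>0$.

*Step 1: choice of levels.* We claim that there are levels $0<q_0<\dots<q_m<1$, none an atom of $\Lambda$, such that the broken line $\varphi$ through the points $(\Omega(q_l),w(q_l))$ satisfies

$$\int_{(0,1)\setminus[q_0,q_m]}v\,d\Lambda+\int_{\Omega(q_0)}^{\Omega(q_m)}\frac{dz}{\varphi(z)}<c+\epsilon.\tag{16}$$

Vertical segments of the line contribute nothing to the integral.

For non-atoms $s<t$, define $\bar w_{st}$ on $[\Omega(s),\Omega(t)]$ like $\bar w$, but using only $p\in[s,t]$. As $s\downarrow0$ and $t\uparrow1$, it increases to $\bar w$ on $(0,\bar z)$. As in (13), it is at least $w(p(z))$ on the interior of its domain. By (12) and dominated convergence, we can fix $q_0=s$ and $q_m=t$ so that (16) holds with $\bar w_{st}$ in place of $\varphi$.

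Next take increasing finite sets of non-atoms that contain $s$ and $t$ and become dense in $[s,t]$. By right-continuity of $\Omega$, the corresponding points become dense in $\{(\Omega(p),w(p)):s\le p\le t\}$. Their least concave majorants therefore increase to $\bar w_{st}$ at interior points. They are also bounded below by $\min_{[s,t]}w>0$, so one of them satisfies (16). Use the levels of its vertices, together with $s$ and $t$.

*Step 2: a staircase.* Define continuous, piecewise linear, nondecreasing functions $\pi_1,\dots,\pi_N$ on $[0,1]$ as follows. First all of them rise together from $0$ to $q_0$. In stage $l=1,\dots,m$ they rise from $q_{l-1}$ to $q_l$ one at a time, while the others stay constant. Finally they rise together from $q_m$ to $1$. Each $\pi_j$ takes every value other than the $q_l$ exactly once, so $T$ is well defined with $F_j=\pi_j$.

The first and last phases contribute the first term of (16) to $T$. While $\pi_j$ is rising in stage $l$,

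$$Z=\frac jN\,w(q_l)+\Big(1-\frac jN\Big)w(q_{l-1})+O(1/N),$$

uniformly in $j$. As $N\to\infty$, the contribution of stage $l$ therefore tends to

$$\{\Omega(q_l)-\Omega(q_{l-1})\}\int_0^1\frac{du}{u\,w(q_l)+(1-u)\,w(q_{l-1})}=\int_{\Omega(q_{l-1})}^{\Omega(q_l)}\frac{dz}{\varphi(z)}.$$

Fix $N$ such that $T<c+2\epsilon$.

*Step 3: smoothing.* Let $F_j$ be the Bernstein polynomial of degree $n$ of $\pi_j$. It is a distribution function with a positive continuous density on $(0,1)$, and it converges uniformly to $\pi_j$. For each $p$ other than the $q_l$, we have $F_j^{-1}(p)\to\pi_j^{-1}(p)$. The integrand in (15) is at most $Nv(p)$, because $Z(F_j^{-1}(p))\ge w(p)/N$. Dominated convergence gives $T<c+3\epsilon$ for large $n$.

*The supremum.* Take $X=(1,\xi)^\top$ with $\xi$ uniform on $(0,1)$, and $Y=\beta\xi+U$ with $U\sim G$ independent of $\xi$. Both specifications hold. By the Cauchy–Schwarz inequality, $x^\top A(y)^{-1}x\ge1/\mathrm E\,w_y(X)$, so

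$$R_D(\Lambda)\ge\frac{\bar z}{\sup_y\mathrm E\,w(G(y-\beta\xi))}.$$

The function $w\circ G$ is bounded and vanishes at $\pm\infty$, so the denominator tends to zero as $\beta\to\infty$. Meanwhile $R_W=2c_0$. ∎

### Proof of Theorem 6

*Part (i).* The function $z\mapsto w(p(z))$ extends continuously to $[0,\bar z]$ and has derivative $S(p(z))$. By (12) and (13), $c=c_0$ if and only if this function equals $\bar w$. That happens if and only if it is concave.

*Part (ii).* The inequality follows from (i) and Theorem 4. Stratified models attain it by Lemma 3(a). Conversely, suppose that $R_D=kc_0$.

The function $w$ increases strictly up to the unique zero $p^*$ of $S$, and then decreases strictly. On $(0,p^*)$ the function $\chi=1/S$ is positive and strictly increasing. Moreover $\chi(0+)=0$, because $\int_0^{p^*}\chi\,w'/w\,dp\le c_0<\infty$ while $\int_0^{p^*}w'/w\,dp=\infty$. Tonelli's theorem, applied to each of the two terms, gives

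$$\int_0^{p^*}\Big(\rho-\frac kw\Big)J^2\lambda\,dp=\int_0^{p^*}\Big\{\int_\theta^{p^*}\Big(\rho-\frac kw\Big)w'\,dp\Big\}\,d\chi(\theta).$$

The inner integral is nonnegative by Lemma 2, applied to $\omega(p)=w(\min\{\max(p,\theta),p^*\})$. The same reasoning applies on $(p^*,1)$, and the two halves add up to $R_D-kc_0=0$. Hence the inner integral vanishes for a countable dense set of $\theta$ on each side of $p^*$.

Fix such a $\theta<p^*$. The matrix function $C$ is now continuous, and equality holds in (11). So for almost all $x$,

$$x^\top\{A(y)^{-1}-C(y)^{-1}\}x=0\quad\text{whenever }\theta\le F(y\mid x)\le p^*.$$

This is first obtained at $y=Q(p\mid x)$ for almost all $p\in(\theta,p^*)$, and then extends by continuity. The matrix in braces is positive semidefinite, so $u=A(y)^{-1}x$ also equals $C(y)^{-1}x$. Thus

$$0=u^\top\{C(y)-A(y)\}u=\mathrm E\big[(\omega-w)(F(y\mid X'))\,\{x^\top A(y)^{-1}X'\}^2\big].$$

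Since $\omega>w$ outside $[\theta,p^*]$, we get $x^\top A(y)^{-1}X'=0$ almost surely on the event $F(y\mid X')\notin[\theta,p^*]$.

Now let $\theta$ range over the countable dense sets on both sides of $p^*$. For each $y$, almost surely on the event $X^\top A(y)^{-1}X'\ne0$, the value $F(y\mid X')$ lies between $F(y\mid X)$ and $p^*$. By symmetry the same holds with $X$ and $X'$ interchanged, so the two values are equal. Lemma 3(b) with $a=w_y$ shows that the model is stratified.

*Part (iii).* Here $S=(\ln w)'/v^\nu$. For a symmetric link it suffices to show that $(\ln w)'$ is positive and strictly decreasing on $(0,1/2)$. Indeed, $v^{-\nu}$ is nonincreasing there and $S$ is odd about $1/2$. The same property makes $w$ strictly bell-shaped.

For the logit link, $w=v$ and the claim is immediate.

For the cauchit link, $J(p)=\sin^2(\pi p)/\pi$. Since $\sin(\pi p)\le\pi\min(p,1-p)$,

$$(\ln w)''=-\frac{4\pi^2}{\sin^2(\pi p)}+\frac1{p^2}+\frac1{(1-p)^2}<0.$$

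For the probit link, $1/w(G(u))=\mathsf m(u)\mathsf m(-u)$, where the Mills ratio $\mathsf m(u)=\int_0^\infty e^{-us-s^2/2}ds$ is strictly log-convex. So $\ln w(G(u))$ is even and strictly concave, and its derivative is positive and strictly decreasing for $u<0$. Dividing this derivative by $g(u)$, which increases there, gives $(\ln w)'$.

For the complementary log-log link, put $t=-\ln(1-p)$, so that $w=t^2(1-p)/p$. Define

$$s=\frac{d\ln w}{dt}=\frac2t-\frac1p,\qquad\mu=\frac1p-\frac1t.$$

Since $s\ne0$ at $p=1/2$, the weight is not symmetric. The number $\mu$ is the mean of the density proportional to $e^{tu}$ on $0\le u\le1$, so $1/2<\mu<1$. Using $1/t=s+\mu$ and $1/p=s+2\mu$, we find

$$\frac{ds}{dt}+s=-s^2-2\mu(1-\mu).$$

Now $S=s\,e^tv^{-\nu}$ and $d\ln v/dt=1/p-2$. Hence $dS/dt$ has the sign of

$$-s^2-2\mu(1-\mu)+\nu s(2-2\mu-s).$$

This is negative at $\nu=0$. At $\nu=1$ it equals $-2\{s^2-(1-\mu)s+\mu(1-\mu)\}$, which is negative because the discriminant $(1-\mu)(1-5\mu)$ is negative. Being affine in $\nu$, it is negative for all $\nu\in[0,1]$. ∎

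### Proof of Corollary 1

Put $\tilde X=X/(X^\top\eta)$. Model (6) satisfies (D) with the $k$ regressors $\tilde X$. We have

$$V_H(y\mid x)=J(F(y\mid x))^2\sup_\ell\frac{\ell(x)^2}{\mathrm E[w_y(X)\ell(X)^2]},$$

where $\ell$ ranges over the nonzero linear combinations of the derivatives of the index with respect to the parameters. The derivatives with respect to $\gamma$ are the components of $\tilde x$. Restricting the supremum to their span shows that $V_H$ is at least the variance (1) computed from $\tilde X$. Theorem 4 and (4) give the first claim.

Since $f_p(x)=J(p)/(x^\top\eta)$, the leverage $h_{f_p^2}$ is the unweighted leverage of $\tilde X$. So $M_W$ is the benchmark $B$ computed from $\tilde X$, and Theorem 1 gives the second claim. ∎

### Proof of Theorem 7

Take $\delta_1=\dots=\delta_r=P^{-1}x$. The Cauchy–Schwarz inequality gives

$$\sum_l\frac{\{J(p_l)-J(p_{l-1})\}^2}{p_l-p_{l-1}}\le\mathcal I,$$

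so $\mathcal H(\delta)\le\mathcal I\,h(x)$. Hence $V_{\mathcal G}(y\mid x)\ge J(F(y\mid x))^2h(x)/\mathcal I$, which integrates to the lower bound.

For sharpness, choose non-atoms $0<q_0<\dots<q_m<1$ and put

$$\mathcal I_q=\sum_{l=1}^m\frac{\{J(q_l)-J(q_{l-1})\}^2}{q_l-q_{l-1}}.$$

As the mesh of the resulting partition of $[0,1]$ tends to zero, $\mathcal I_q\to\mathcal I$, because the piecewise averages of $J'$ converge to $J'$ in $L^2$. Use the cell design in the proof of Theorem 5, with these levels, $N=2$ and Bernstein degree $n$. Let $\mathcal G$ consist of the points of $(0,1)$ at which the staircase $(\pi_1,\pi_2)$ changes direction.

The form (7) is a sum of separate forms, one for each regressor. Merging the intervals on each side of $y_l$ and using the Cauchy–Schwarz inequality gives

$$\mathcal H(\delta)\ge\delta_l^\top A(y_l)\delta_l.\tag{17}$$

So the two cell indicators contribute at most $2c_0$ to $R_{\mathcal G}$. Let $\mathcal H_1$ be the form for one sign regressor, and for $y=y_l$ put $s(y)=\max\{\delta_l^2:\mathcal H_1(\delta)\le1\}$. Then

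$$R_{\mathcal G}(\Lambda)\le2c_0+LT_{\mathcal G},\qquad T_{\mathcal G}=\frac12\sum_{j=1}^2\int J(p)^2s(F_j^{-1}(p))\,\Lambda(dp).$$

By (17), the integrand is at most $2v(p)$.

Fix $j$ and a level $p\in(q_0,q_m)$ different from the $q_l$, and let $n\to\infty$. The cutoff $F_j^{-1}(p)$ converges to a point strictly between two neighboring points of $\mathcal G$. By (17), any sequence of vectors $\delta$ with $\mathcal H_1(\delta)\le1$ is bounded. Consider one of its limit points.

Between any two neighboring points of the limiting grid, one of $\pi_1,\pi_2$ is constant at a level where $J>0$. The corresponding denominator in (7) tends to zero, so the numerator must too. Neighboring coordinates of the limit point are therefore equal, and all coordinates have a common value $d$.

The terms of (7) belonging to the rising function converge. Their limits add up to at least $d^2\mathcal I_q$, since each of the two cells has probability $1/2$ and crosses every interval $(q_{l-1},q_l)$, and splitting an interval cannot decrease the sum. Thus $d^2\mathcal I_q\le1$, and $\limsup_ns(F_j^{-1}(p))\le1/\mathcal I_q$.

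The reverse Fatou lemma now gives

$$\limsup_{n\to\infty}T_{\mathcal G}\le\frac{\bar z}{\mathcal I_q}+2\int_{(0,1)\setminus[q_0,q_m]}v\,d\Lambda.$$

The right side tends to $\bar z/\mathcal I$ as the partition is refined. Choosing the levels first, then $n$, and then $L$ large completes the proof. ∎
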